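\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\AK}{\ensuremath{\mathcal{A}_K}}
\newcommand{\PR}{\ensuremath{\mathrm{PR}^0_D}}
\newcommand{\PRKW}{\ensuremath{\mathrm{PRKW}^0_D}}
\newcommand{\Res}{\mathrm{Res}}
\newcommand{\KW}{\mathrm{KW}}
\newcommand{\fln}{\mathrm{fln}}
\newcommand{\Out}{\widehat{\Phi}_0}
\newcommand{\Rd}{\mathcal{Z}}
\newcommand{\nil}{[\,]}
\newcommand{\tr}[3]{\{#1\}\,#2\,\{#3\}}

\begin{document}

\title{A Short Proof of Soundness and Completeness for Plan Verification under 0-Approximation Semantics}
\author{Claude}
\date{Autonomous unpublished manuscript}
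\maketitle

\begin{abstract}
Zhao and Shen gave sound and complete proof systems for the assertions $\tr{X}{c}{Y}$ and $\tr{X}{c}{\KW p}$ under the 0-approximation semantics of \AK. Here $c$ is a conditional plan, $X$ and $Y$ are consistent sets of literals, and $p$ is a literal. We prove their results for both systems at once, by one induction on derivations and one on plans. No monotonicity lemma for plans is needed, and completeness follows from a single admissible composition rule. We use two conventions implicit in the original: sequencing is associative with the empty plan as unit, and each sensing action determines finitely many fluents.
\end{abstract}

\section{Introduction}

An agent that knows only part of its situation may have to observe before it decides what to do. Its plans then contain \emph{sensing actions} and branch on their results. Suppose, for example, that a robot needs a door to be open but does not know whether it is. It can follow the plan
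\begin{equation}\label{door}
\mathit{look};\ \mathbf{case}\ \mathit{open}\rightarrow\nil.\ \neg\mathit{open}\rightarrow\mathit{push}.\ \mathbf{endcase}.
\end{equation}

Son and Baral \cite{sb} introduced the action language \AK{} for reasoning about such plans. In their \emph{0-approximation}, the agent's knowledge is a consistent set of literals. For this semantics Zhao and Shen \cite{zs} designed two Hoare-style proof systems. The system \PR{} derives assertions $\tr{X}{c}{Y}$, saying that an agent who knows $X$ can execute $c$ and will then know $Y$. Its extension \PRKW{} also derives assertions $\tr{X}{c}{\KW p}$, where the agent is to know whether $p$ holds. Their main result is that both systems are sound and complete \cite[Theorems 3.1--3.4]{zs}.

Their argument begins with a Monotonicity Lemma, proved by induction on plans for an ordering of sets of states. This lemma reduces validity, which concerns all states containing $X$, to execution from $X$ itself. Four more inductions follow, one for each theorem. Both completeness proofs contain a further induction on the first factor of a composition.

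We shorten this in two ways. First, we prove a cycle of implications, for a goal $G$ of either kind:
\[
\begin{array}{rcl}
\tr{X}{c}{G}\text{ is derivable}
&\Longrightarrow& c\text{ achieves }G\text{ from every state containing }X\\
&\Longrightarrow& c\text{ achieves }G\text{ from }X\\
&\Longrightarrow& \tr{X}{c}{G}\text{ is derivable}.
\end{array}
\]
The first implication needs monotonicity only for a single action, the second is trivial, and the third needs no monotonicity. So the Monotonicity Lemma can be dropped, and the reduction it served becomes a corollary.

Second, we obtain the last implication from an admissible rule: if $c$ is executable in $X$ and $\tr{S}{d}{G}$ is derivable for every outcome $S$ of $c$ from $X$, then $\tr{X}{c;d}{G}$ is derivable. Because the continuation $d$ is arbitrary, a plain structural induction with five cases proves this. The goal is inspected only afterwards, for $d=\nil$. The two completeness proofs in \cite{zs} have fifteen cases between them.

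Section 2 recalls the language and its semantics. Section 3 states the rules and proves the theorems, without assuming any result from the literature. Section 4 discusses related work and the origins of the ideas.

\section{The Language \AK}

The notions of this section come from \cite{sb}, in the form used in \cite{zs}. We write states as sets of literals from the start.

\subsection{Syntax of \AK}

A \emph{literal} is a fluent $f$ or its negation $\neg f$, with $\neg\neg f=f$. For a set $X$ of literals, $\neg X$ is the set of their negations and $\fln(X)$ is the set of fluents they mention. We call $X$ \emph{consistent} if $X\cap\neg X=\emptyset$. A conjunction $\varphi$ of literals is treated as the set of its conjuncts.

Throughout, $D$ is a fixed domain description without initial-knowledge propositions. Its members thus have the forms
\[
a\ \mathbf{causes}\ p\ \mathbf{if}\ \varphi,\qquad
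\mathbf{executable}\ a\ \mathbf{if}\ \varphi,\qquad
a\ \mathbf{determines}\ f,
\]
where $a$ is an action. Let $K(a)$ be the set of fluents that $a$ determines. The action $a$ is \emph{sensing} if $K(a)\neq\emptyset$, and \emph{non-sensing} otherwise. Only non-sensing actions occur in propositions of the first form.

\begin{definition}\label{plans}
\emph{Conditional plans} are generated by the grammar
\[
c::=\nil\ \mid\ a\ \mid\ c_1;c_2\ \mid\
\mathbf{case}\ \varphi_1\rightarrow c_1.\ \cdots\ \varphi_n\rightarrow c_n.\ \mathbf{endcase}.
\]
The guards $\varphi_1,\dots,\varphi_n$ of a case plan are mutually exclusive: no consistent set contains two of them.
\end{definition}

\begin{remark}\label{conventions}
Two conventions are implicit in \cite{zs}, and we adopt them.
\begin{enumerate}
\item Each $K(a)$ is finite, as the finite list of premises in the sensing rule presupposes.
\item In derivations, $(c_1;c_2);c_3$ is identified with $c_1;(c_2;c_3)$, and both $\nil;c$ and $c;\nil$ are identified with $c$. See Example 3.1 and the proof of Theorem 3.2 in \cite{zs}. If plans were not identified, \PR{} would derive nothing about a plan consisting of one sensing action.
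\end{enumerate}
\end{remark}

\subsection{0-Approximation Semantics}

An \emph{a-state} is a consistent set of literals. From now on $X,X',Y,Y',S$ denote a-states. An action $a$ is \emph{0-executable} in $X$ if $D$ contains ``$\mathbf{executable}\ a\ \mathbf{if}\ \varphi$'' for some $\varphi\subseteq X$.

The certain effects, the possible effects and the result of a non-sensing action $a$ are
\begin{align*}
E_a(X)&=\{p\mid (a\ \mathbf{causes}\ p\ \mathbf{if}\ \varphi)\in D\text{ for some }\varphi\subseteq X\},\\
P_a(X)&=\{p\mid (a\ \mathbf{causes}\ p\ \mathbf{if}\ \varphi)\in D\text{ for some }\varphi\text{ with }\neg\varphi\cap X=\emptyset\},\\
\Res_0(a,X)&=(X\cup E_a(X))\setminus\neg P_a(X).
\end{align*}
In the notation of \cite{zs}, $E_a=e_a^+\cup\neg e_a^-$ and $P_a=F_a^+\cup\neg F_a^-$. The result is consistent. Indeed, if it contained $p$ and $\neg p$, then neither would lie in $P_a(X)$, and since $E_a(X)\subseteq P_a(X)$, both would lie in $X$.

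The possible \emph{readings} of a sensing action $a$ in $X$ form the finite set
\[
\Rd(a,X)=\{Z\mid \fln(Z)=K(a)\text{ and }X\cup Z\text{ is consistent}\}.
\]

The next proposition (compare \cite[Proposition 2.1]{zs}) is all the monotonicity we need.

\begin{proposition}\label{step}
Let $X\subseteq S$, and let $a$ be 0-executable in $X$. Then $a$ is 0-executable in $S$. Moreover, $\Res_0(a,X)\subseteq\Res_0(a,S)$ if $a$ is non-sensing, and $\Rd(a,S)\subseteq\Rd(a,X)$ if $a$ is sensing.
\end{proposition}

\begin{proof}
A subset of $X$ is a subset of $S$, which gives executability and $E_a(X)\subseteq E_a(S)$. A set disjoint from $S$ is disjoint from $X$, so $P_a(S)\subseteq P_a(X)$. These inclusions give the claim about $\Res_0$. Finally, if $S\cup Z$ is consistent, so is its subset $X\cup Z$.
\end{proof}

\begin{definition}\label{outcomes}
The set $\Out(c,X)$ of \emph{outcomes} of $c$ from $X$ consists of a-states and possibly the failure symbol $\bot$. It is given by $\Out(c,\bot)=\{\bot\}$ and the following clauses.
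\begin{enumerate}
\item $\Out(\nil,X)=\{X\}$.
\item For non-sensing $a$, $\Out(a,X)$ is $\{\Res_0(a,X)\}$ if $a$ is 0-executable in $X$, and $\{\bot\}$ otherwise.
\item For sensing $a$, $\Out(a,X)$ is $\{X\cup Z\mid Z\in\Rd(a,X)\}$ if $a$ is 0-executable in $X$, and $\{\bot\}$ otherwise.
\item For a case plan $c$, $\Out(c,X)$ is $\Out(c_i,X)$ if $c$ has a branch $\varphi_i\rightarrow c_i$ with $\varphi_i\subseteq X$, and $\{\bot\}$ otherwise.
\item $\Out(c_1;c_2,X)=\bigcup_{\sigma\in\Out(c_1,X)}\Out(c_2,\sigma)$.
\end{enumerate}
The plan $c$ is \emph{0-executable} in $X$ if $\bot\notin\Out(c,X)$.
\end{definition}

The sets $X\cup Z$ in clause 3 are exactly the a-states $S\supseteq X$ with $\fln(S)=\fln(X)\cup K(a)$, which is how \cite{zs} defines them. By clauses 1 and 5, plans identified in Remark \ref{conventions} have the same outcomes.

\section{The Proof Systems for 0-Approximation}

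A \emph{goal} $G$ is either an a-state $Y$ or an expression $\KW p$ with $p$ a literal. An a-state $S$ \emph{satisfies} $Y$ if $Y\subseteq S$, and satisfies $\KW p$ if $p\in S$ or $\neg p\in S$. The symbol $\bot$ satisfies no goal.

\begin{definition}\label{valid}
A plan $c$ \emph{achieves $G$ from $S$} if every member of $\Out(c,S)$ satisfies $G$. The triple $\tr{X}{c}{G}$ is \emph{valid}, written $D\models_0\tr{X}{c}{G}$, if $c$ achieves $G$ from every a-state $S\supseteq X$.
\end{definition}

When the propositions ``$\mathbf{initially}\ q$'', $q\in X$, are added to $D$, the initial a-states are precisely the a-states $S\supseteq X$. So this is validity as defined in \cite[Definitions 2.4, 3.1 and 3.3]{zs}.

\subsection{The Rules for Knows and Knows-Whether}

We keep the axioms, the rules and the numbering of \cite{zs}. A rule with two numbers carries the first when $G$ is a set of literals and the second when $G$ is $\KW p$. The system \PR{} consists of groups 1--6, and \PRKW{} of groups 1--12.

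\begin{description}
\item[AXIOM 1.] (Empty) $\tr{X}{\nil}{X}$.

\item[AXIOM 2.] (Non-sensing Action) $\tr{X}{a}{\Res_0(a,X)}$, for a non-sensing action $a$ that is 0-executable in $X$.

\item[RULE 3/10.] (Sensing Action) For a sensing action $a$ that is 0-executable in $X$,
\[
\frac{\tr{X\cup Z}{d}{G}\quad\text{for all }Z\in\Rd(a,X)}{\tr{X}{a;d}{G}}.
\]

\item[RULE 4/12.] (Case) For a case plan $c$ having a branch $\varphi_i\rightarrow c_i$ with $\varphi_i\subseteq X$,
\[
\frac{\tr{X}{c_i;d}{G}}{\tr{X}{c;d}{G}}.
\]

\item[RULE 5/11.] (Composition)
\[
\frac{\tr{X}{c}{Y}\qquad\tr{Y}{d}{G}}{\tr{X}{c;d}{G}}.
\]

\item[RULE 6.] (Consequence) For $X'\subseteq X$ and $Y\subseteq Y'$,
\[
\frac{\tr{X'}{c}{Y'}}{\tr{X}{c}{Y}}.
\]

\item[AXIOM 7.] $\tr{X}{a}{\KW f}$, for a sensing action $a$ that is 0-executable in $X$, and $f\in K(a)$.

\item[RULES 8 and 9.]
\[
\frac{\tr{X}{c}{\{p\}}}{\tr{X}{c}{\KW p}},\qquad\qquad
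\frac{\tr{X}{c}{\KW p}}{\tr{X}{c}{\KW\neg p}}.
\]
\end{description}

We write $D\vdash_0\tr{X}{c}{G}$ if the triple has a finite derivation, in \PR{} when $G$ is a set of literals and in \PRKW{} when $G$ is $\KW p$.

\begin{example}\label{example}
Let $\mathit{look}$ determine $\mathit{open}$, let $\mathit{push}$ cause $\mathit{open}$, and let both always be executable. Write the plan (\ref{door}) as $\mathit{look};d$, and put $O=\{\mathit{open}\}$. The triples $\tr{O}{\nil}{O}$ and $\tr{\neg O}{\mathit{push}}{O}$ are axioms. RULE 4 turns them into $\tr{O}{d}{O}$ and $\tr{\neg O}{d}{O}$, and RULE 3 gives $\tr{\emptyset}{\mathit{look};d}{O}$.

No single assertion $Y$ fits between $\mathit{look}$ and $d$. Validity of $\tr{\emptyset}{\mathit{look}}{Y}$ forces $Y=\emptyset$, and $d$ fails from $\emptyset$. This is why Lemma \ref{continuation} below has one premise for each outcome.
\end{example}

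\subsection{Soundness of \PR{} and \PRKW}

\begin{theorem}[Soundness]\label{sound}
For every a-state $X$, plan $c$ and goal $G$, if $D\vdash_0\tr{X}{c}{G}$ then $D\models_0\tr{X}{c}{G}$.
\end{theorem}

\begin{proof}
By induction on derivations, it suffices to check that each axiom is valid and that each rule preserves validity. In the notation of the axiom or rule, assume that its premises are valid and fix an a-state $S\supseteq X$. In groups 2, 3, 7 and 10, the action $a$ is 0-executable in $S$ by Proposition \ref{step}.
\begin{enumerate}
\item AXIOMS 1, 2, 7. The only outcome of $\nil$ from $S$ is $S\supseteq X$. The only outcome of a non-sensing $a$ is $\Res_0(a,S)$, which contains $\Res_0(a,X)$ by Proposition \ref{step}. Each outcome of a sensing $a$ contains $f$ or $\neg f$ for every $f\in K(a)$.

\item RULE 3/10. An outcome of $a$ from $S$ has the form $S\cup Z$ with $Z\in\Rd(a,S)\subseteq\Rd(a,X)$. It contains $X\cup Z$, so $d$ achieves $G$ from it by the premise for $Z$.

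\item RULE 4/12. Since $\varphi_i\subseteq X\subseteq S$, the plans $c;d$ and $c_i;d$ have the same outcomes from $S$. These satisfy $G$ by the premise.

\item RULE 5/11. By the first premise, each outcome of $c$ from $S$ is an a-state containing $Y$. By the second, $d$ achieves $G$ from it.

\item RULES 6, 8, 9. The a-state $S$ contains the precondition of the premise, and any a-state satisfying the goal of the premise satisfies the goal of the conclusion.\qedhere
\end{enumerate}
\end{proof}

\subsection{Completeness of \PR{} and \PRKW}

\begin{lemma}[Continuation Lemma]\label{continuation}
Let $c$ and $d$ be plans and $G$ a goal. Suppose that $c$ is 0-executable in $X$, and that $D\vdash_0\tr{S}{d}{G}$ for every $S\in\Out(c,X)$. Then $D\vdash_0\tr{X}{c;d}{G}$.
\end{lemma}

\begin{proof}
We use structural induction on $c$, for all $X$ and $d$ at once. The cases are the five clauses of Definition \ref{outcomes}.
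\begin{enumerate}
\item $c=\nil$. The only outcome is $X$, and $\nil;d$ is $d$, so the conclusion is the hypothesis.

\item $c$ is a non-sensing action $a$. AXIOM 2 gives $\tr{X}{a}{\Res_0(a,X)}$, and the hypothesis gives $\tr{\Res_0(a,X)}{d}{G}$. Apply RULE 5/11.

\item $c$ is a sensing action. The hypothesis supplies exactly the premises of RULE 3/10.

\item $c$ is a case plan. Being 0-executable, it has a branch $\varphi_i\rightarrow c_i$ with $\varphi_i\subseteq X$, and $\Out(c_i,X)=\Out(c,X)$. The induction hypothesis for $c_i$ gives $D\vdash_0\tr{X}{c_i;d}{G}$. Apply RULE 4/12.

\item $c=c_1;c_2$. Since failure propagates, $c_1$ is 0-executable in $X$. For each $S\in\Out(c_1,X)$ we have $\Out(c_2,S)\subseteq\Out(c,X)$, so the induction hypothesis for $c_2$ gives $D\vdash_0\tr{S}{c_2;d}{G}$. The induction hypothesis for $c_1$, with continuation $c_2;d$, now gives $D\vdash_0\tr{X}{c_1;c_2;d}{G}$.\qedhere
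\end{enumerate}
\end{proof}

\begin{theorem}[Completeness]\label{complete}
Let $X$ be an a-state, $c$ a plan and $G$ a goal, with the conventions of Remark \ref{conventions}. If $c$ achieves $G$ from $X$, and in particular if $D\models_0\tr{X}{c}{G}$, then $D\vdash_0\tr{X}{c}{G}$.
\end{theorem}

\begin{proof}
Every outcome of $c$ from $X$ is an a-state $S$ satisfying $G$. By Lemma \ref{continuation} with $d=\nil$, it is enough to derive $\tr{S}{\nil}{G}$ for such an $S$. Start from the axiom $\tr{S}{\nil}{S}$. If $G$ is a set $Y\subseteq S$, apply RULE 6. If $G$ is $\KW p$, choose $q\in S\cap\{p,\neg p\}$. RULES 6 and 8 give $\tr{S}{\nil}{\KW q}$, and if $q=\neg p$ we finish with RULE 9.
\end{proof}

For $G=Y$, Theorems \ref{sound} and \ref{complete} give Theorems 3.1 and 3.2 of \cite{zs}. For $G=\KW p$, they give Theorems 3.3 and 3.4. They also close the cycle from the introduction, and so yield the reduction to the least initial a-state \cite[Lemma 2.2]{zs}.

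\begin{corollary}
Under the same conventions, $\tr{X}{c}{G}$ is derivable if and only if it is valid, if and only if $c$ achieves $G$ from $X$.
\end{corollary}

\begin{remark}
The completeness proof never uses AXIOM 7, which is therefore redundant.
\end{remark}

\section{Conclusions}

Soundness and completeness of both systems rest on two short inductions and an observation about single actions. The proofs use nothing about executability and $\Res_0$ beyond Proposition \ref{step} and the consistency of results. Hence they also cover the variant for 1-approximation pointed out in \cite[Section 4]{zs}. There, in both the semantics and the rules, an action is executable in $X$ if it is 0-executable in every complete a-state extending $X$, and $\Res_0(a,X)$ is replaced by the intersection of the results in those a-states. This intersection is consistent, because a complete extension always exists. Enlarging $X$ can only remove complete extensions, so Proposition \ref{step} persists.

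The closest earlier work is \cite{zs}. The systems and the theorems are due to Zhao and Shen, and the rule applications in cases 2--4 of Lemma \ref{continuation} and in Theorem \ref{complete} already occur in their proofs. What we add is the induction statement of Lemma \ref{continuation} and the order of argument that removes the Monotonicity Lemma. Later work includes the journal paper \cite{sz} and a Hoare logic for plans with loops and nondeterministic actions by He and Zhao \cite{hz}. We have not had access to the full texts of these two papers, so our detailed comparison is with \cite{zs}, whose proof is the only earlier one we have seen.

The general techniques are familiar. Our soundness argument for composition and consequence is the textbook one for Hoare logic \cite{apt}. Quantifying over continuations is a standard device in program semantics. Appel and Blazy \cite{ab}, for instance, use it to define the meaning of Hoare judgments in a soundness proof, whereas Lemma \ref{continuation} applies it to derivability. The cycle of implications resembles the equivalence, for atomic consequences of Horn programs, of derivability, truth in all models and truth in the least model \cite{vek}. Cook's classical route to completeness \cite{cook} does not apply directly here. It needs intermediate assertions to be expressible, and Example \ref{example} shows that sets of literals do not suffice.

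\end{document}
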